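# A Short Proof of Ergodicity for Generalized Parallel Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the ergodicity theorems of Latz, Madrigal-Cianci, Nobile and Tempone for Unweighted and Weighted Generalized Parallel Tempering. The main step shows that a function can be centered at one constant which suits all the permuted posteriors at once. It takes a single application of the Cauchy–Schwarz inequality and replaces the variance comparison behind the original proof. The hypotheses are unchanged, and the spectral gap bound for the weighted algorithm improves to one that is optimal in its parameters. We deduce $L_r$-geometric ergodicity for every $1<r<\infty$. The original statements also include $r=1$ and $r=\infty$, and we show by a counterexample that these two cases are false.

**Keywords** Bayesian inversion · parallel tempering · infinite swapping · spectral gap · geometric ergodicity

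## 1 Introduction

Posterior distributions of Bayesian inverse problems often have several modes, and a Markov chain Monte Carlo method with local proposals may need a very long time to move between them. Parallel Tempering [5] addresses this by running $K$ chains on increasingly flat versions of the posterior and letting them exchange states. Bounds on its spectral gap can be found in [16, 18]. Letting the exchange rate tend to infinity in continuous time leads to Infinite Swapping [4, 10].

Latz, Madrigal-Cianci, Nobile and Tempone [7] introduced two discrete-time relatives of Infinite Swapping, known as *Generalized Parallel Tempering* (GPT). The unweighted version (UGPT) permutes the states of the chains, and the weighted version (WGPT) permutes their dynamics. Theorems 1 and 2 of [7] assert that both algorithms have an $L_2$-spectral gap and are geometrically ergodic, provided that the individual chains are reversible and have spectral gaps. The hardest part of the proof is an appendix, modeled on Madras and Randall [8], which compares the variance of a function under a mixture with its average variance under the components.

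Our contribution is a simpler argument. Variances under different components are awkward to add up because each is centered at its own mean. We show that all these means can be replaced by one constant, losing only a factor $\Lambda$, the smallest overlap between two components. Indeed, the constants that suit a given component form an interval, any two of these intervals meet, and so they all meet. The resulting estimate is linear in the measure and can simply be averaged. If every individual chain has gap at least $1-\beta$, we obtain the gaps
$$1-\beta\quad\text{for UGPT},\qquad \Lambda(1-\beta)\quad\text{for WGPT}.$$
The first bound equals that of [7], and the second improves on it.

We use no result of [7] and no decomposition or comparison theorem for Markov chains. Apart from elementary Hilbert space facts, the only outside tool is the Riesz–Thorin theorem, which passes from $L_2$ to $L_r$. The theorems of [7] are stated for $r\in[1,\infty]$. We prove them for $1<r<\infty$, which is exactly the range in which they are true.

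WGPT is an instance of hybrid data augmentation, for which there is a general spectral theory [1, 12, 13, 14]. Section 4.2.1 compares our argument with that theory and credits its ingredients.

Section 2 fixes the notation. Section 3 defines the two algorithms and checks their reversibility. Section 4 proves the main results, Theorems 1 and 2. Section 5 shows by examples that neither the WGPT bound nor the range of $r$ can be improved, and Section 6 concludes.

## 2 Problem setting

### 2.1 Notation

For a probability measure $\mu$, we write $\mu(f)$ and $\mathbb V_\mu[f]$ for the mean and variance of $f$. We set $\langle f,g\rangle_\mu=\mu(fg)$ and $L_2^0(\mu)=\{f\in L_2(\mu):\mu(f)=0\}$. The $L_r(\mu)$-norm of a signed measure $\nu\ll\mu$ is that of its density.

A Markov kernel $p$ defines an operator $P$ by $Pf(x)=\int f(y)\,p(x,\mathrm dy)$ and $\nu P=\int p(x,\cdot)\,\nu(\mathrm dx)$. If $\mu P=\mu$, then $P$ has norm at most one on every $L_r(\mu)$, by Jensen's inequality, and maps $L_2^0(\mu)$ to itself. In this case we write
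$$\|P\|_0:=\|P\|_{L_2^0(\mu)\to L_2^0(\mu)}.$$

The operator $P$ is *$\mu$-reversible* if the measure $\mu(\mathrm dx)\,p(x,\mathrm dy)$ is symmetric, that is, if $\langle f,Pg\rangle_\mu$ is symmetric in bounded $f$ and $g$. It then preserves $\mu$ and is self-adjoint on $L_2(\mu)$. We write $P\otimes P'$ for the operator that updates two coordinates independently. Since products of symmetric measures are symmetric, a tensor product of reversible operators is reversible for the product measure.

### 2.2 Bayesian inverse problems and tempering

Let $\Theta$ be a separable Banach space with prior $\mu_{\rm pr}$, and let $\Phi:\Theta\to\mathbb R$ be the potential, or negative log-likelihood, of the observed data. Given temperatures $1=T_1<\dots<T_K\le\infty$, the tempered posterior $\mu_k$ has $\mu_{\rm pr}$-density
$$\pi_k=e^{-\Phi/T_k}/Z_k,$$
where $Z_k<\infty$ is the normalizing constant and $1/\infty=0$. For each $k$ we are given a Markov operator $P_k$ that preserves $\mu_k$.

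## 3 Generalized Parallel Tempering

Let $S_K$ be a nonempty set of permutations of $\{1,\dots,K\}$, closed under inversion. For a permutation $\sigma$ and $\boldsymbol\theta\in\Theta^K$, put
$$\boldsymbol\theta_\sigma=(\theta_{\sigma(1)},\dots,\theta_{\sigma(K)}),\qquad \boldsymbol\mu_\sigma=\mu_{\sigma(1)}\times\dots\times\mu_{\sigma(K)},\qquad \mathbf P_\sigma=P_{\sigma(1)}\otimes\dots\otimes P_{\sigma(K)}.$$
Let $\boldsymbol\pi_\sigma(\boldsymbol\theta)=\prod_k\pi_{\sigma(k)}(\theta_k)$ be the density of $\boldsymbol\mu_\sigma$ with respect to the product prior $\boldsymbol\mu_{\rm pr}$. We omit the subscript when $\sigma$ is the identity.

### 3.1 Unweighted Generalized Parallel Tempering

Set $N(\boldsymbol\theta)=\sum_{\sigma\in S_K}\boldsymbol\pi(\boldsymbol\theta_\sigma)$. The swapping operator $\mathbf Q$ draws $\sigma\in S_K$ with probability $\boldsymbol\pi(\boldsymbol\theta_\sigma)/N(\boldsymbol\theta)$. It moves to $\boldsymbol\theta_\sigma$ with the Metropolis–Hastings probability, which here equals $\min\{1,N(\boldsymbol\theta)/N(\boldsymbol\theta_\sigma)\}$, and otherwise stays at $\boldsymbol\theta$. The UGPT operator is
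$$\mathbf P^{\rm(UW)}=\mathbf Q\mathbf P\mathbf Q.$$

*Remark 1.* If $S_K$ is a group, as in all the experiments of [7], then $N(\boldsymbol\theta_\sigma)=N(\boldsymbol\theta)$ and no swap is rejected. In [7] this simplification is made for every $S_K$, but it is not valid in general. Nothing is lost by keeping the acceptance step. On each orbit of the group generated by $S_K$, the rejection-free swap is a finite irreducible chain, reversible for the weights $\boldsymbol\pi N$. It therefore preserves $\boldsymbol\mu$ only if $N$ is constant on almost every orbit, and then it coincides with $\mathbf Q$.

**Proposition 1 (Reversibility of UGPT).** *If each $P_k$ is $\mu_k$-reversible, then $\mathbf Q$ and $\mathbf P^{\rm(UW)}$ are $\boldsymbol\mu$-reversible.*

*Proof.* The accepted swaps contribute to $\langle f,\mathbf Qg\rangle_{\boldsymbol\mu}$ the term
$$\sum_{\sigma\in S_K}\int f(\boldsymbol\theta)\,g(\boldsymbol\theta_\sigma)\,\frac{\boldsymbol\pi(\boldsymbol\theta)\,\boldsymbol\pi(\boldsymbol\theta_\sigma)}{\max\{N(\boldsymbol\theta),N(\boldsymbol\theta_\sigma)\}}\,\boldsymbol\mu_{\rm pr}(\mathrm d\boldsymbol\theta).$$
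Since $\boldsymbol\mu_{\rm pr}$ is permutation invariant, the substitution $(\boldsymbol\theta,\sigma)\mapsto(\boldsymbol\theta_\sigma,\sigma^{-1})$ shows that this is symmetric in $f$ and $g$. Rejections contribute an integral of $fg$, which is also symmetric. So $\mathbf Q$ is reversible, and $(\mathbf Q\mathbf P\mathbf Q)^*=\mathbf Q\mathbf P\mathbf Q$. ∎

### 3.2 Weighted Generalized Parallel Tempering

Let $w_\sigma=\boldsymbol\pi_\sigma/\sum_{\rho\in S_K}\boldsymbol\pi_\rho$. The WGPT operator and its target measure are
$$\mathbf P^{\rm(W)}f=\sum_{\sigma\in S_K}w_\sigma\,\mathbf P_\sigma f,\qquad \boldsymbol\mu_{\rm W}=\frac1{|S_K|}\sum_{\sigma\in S_K}\boldsymbol\mu_\sigma .$$
Note that $L_2(\boldsymbol\mu_{\rm W})\subset L_2(\boldsymbol\mu_\sigma)$ for every $\sigma\in S_K$.

**Proposition 2 (Reversibility of WGPT).** *For $f,g\in L_2(\boldsymbol\mu_{\rm W})$,*
$$\langle f,\mathbf P^{\rm(W)}g\rangle_{\boldsymbol\mu_{\rm W}}=\frac1{|S_K|}\sum_{\sigma\in S_K}\langle f,\mathbf P_\sigma g\rangle_{\boldsymbol\mu_\sigma}.\tag{1}$$
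*In particular, if each $P_k$ is $\mu_k$-reversible, then $\mathbf P^{\rm(W)}$ is $\boldsymbol\mu_{\rm W}$-reversible.*

*Proof.* The identity holds because $w_\sigma\,\mathrm d\boldsymbol\mu_{\rm W}=|S_K|^{-1}\mathrm d\boldsymbol\mu_\sigma$. If the $P_k$ are reversible, every term on the right is symmetric in $f$ and $g$. ∎

## 4 Ergodicity of Generalized Parallel Tempering

### 4.1 Preliminaries

Let $\mu P=\mu$. If $\|P\|_0<1$, we call $1-\|P\|_0$ the *$L_2(\mu)$-spectral gap* of $P$. As in [7], $P$ is *$L_r(\mu)$-geometrically ergodic* if, for every probability measure $\nu$ with density in $L_r(\mu)$, there are $C_\nu<\infty$ and $\alpha\in(0,1)$ such that
$$\|\nu P^n-\mu\|_{L_r(\mu)}\le C_\nu\alpha^n,\qquad n\in\mathbb N.$$

We recall the Riesz–Thorin theorem [6, Theorem 6.27]. Suppose that a linear operator has norms at most $M_0$ and $M_1$ on the complex spaces $L_{r_0}(\mu)$ and $L_{r_1}(\mu)$, where $r_0,r_1\in[1,\infty]$. If $t\in[0,1]$ and $1/r=(1-t)/r_0+t/r_1$, then its norm on $L_r(\mu)$ is at most $M_0^{1-t}M_1^t$. The following consequence is standard [15, Proposition 3.17].

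**Proposition 3.** *A $\mu$-reversible operator $P$ with an $L_2(\mu)$-spectral gap is $L_r(\mu)$-geometrically ergodic for all $1<r<\infty$.*

*Proof.* The operator $f\mapsto P^nf-\mu(f)$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\|P\|_0^n$ on $L_2$. If $\nu$ has density $h$, then $\nu P^n$ has density $P^nh$, by reversibility. Interpolating with $t=2\min\{1/r,1-1/r\}>0$ gives
$$\|\nu P^n-\mu\|_{L_r(\mu)}\le 2\,\|P\|_0^{tn}\,\|h\|_{L_r(\mu)}.\qquad ∎$$

### 4.2 Spectral gap and geometric ergodicity of GPT

**Definition 1 (Overlap).** For $\sigma,\rho\in S_K$, let
$$\Lambda_{\sigma,\rho}=\int\min\{\boldsymbol\pi_\sigma,\boldsymbol\pi_\rho\}\,\mathrm d\boldsymbol\mu_{\rm pr},\qquad \Lambda=\min_{\sigma,\rho\in S_K}\Lambda_{\sigma,\rho}\le 1.$$

The hypotheses are those of [7].

**Assumption 1.**

- **C1.** Each $P_k$ is $\mu_k$-reversible.
- **C2.** $\beta:=\max_k\|P_k\|_0<1$.
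- **C3.** $\Lambda>0$.

Both theorems need the classical fact that independent updates keep the smallest of their gaps.

**Proposition 4.** *For every permutation $\sigma$, the operator $\mathbf P_\sigma$ has norm at most $\beta$ on $L_2^0(\boldsymbol\mu_\sigma)$.*

*Proof.* By induction, it suffices to treat $R=P\otimes P'$, where $P,P'$ preserve $\mu,\mu'$ and $\|P\|_0,\|P'\|_0\le\beta$. Split $f\in L_2^0(\mu\times\mu')$ as $f=g+h$, with $g(y)=\int f(x,y)\,\mu(\mathrm dx)$.

Since $g\in L_2^0(\mu')$, we have $\|Rg\|=\|P'g\|\le\beta\|g\|$. Since $h(\cdot,y)\in L_2^0(\mu)$ for almost every $y$, and $I\otimes P'$ is a contraction, we have $\|Rh\|\le\|(P\otimes I)h\|\le\beta\|h\|$. Finally, $g$ and $Rg$ depend only on $y$, while $h$ and $Rh$ have mean zero in $x$. Hence $g\perp h$ and $Rg\perp Rh$, and
$$\|Rf\|^2=\|Rg\|^2+\|Rh\|^2\le\beta^2\|f\|^2.\qquad ∎$$

**Theorem 1 (Ergodicity of UGPT).** *Under Assumption 1, $\mathbf P^{\rm(UW)}$ has an $L_2(\boldsymbol\mu)$-spectral gap of at least $1-\beta$. It is $L_r(\boldsymbol\mu)$-geometrically ergodic for all $1<r<\infty$.*

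*Proof.* By Proposition 1, $\mathbf Q$ preserves $\boldsymbol\mu$, so $\|\mathbf Q\|_0\le1$. Proposition 4 gives $\|\mathbf Q\mathbf P\mathbf Q\|_0\le\|\mathbf P\|_0\le\beta$. The second claim follows from Propositions 1 and 3. ∎

For the weighted algorithm we need one more observation.

**Proposition 5 (Common center).** *Suppose that $\Lambda>0$. For every $f\in L_2(\boldsymbol\mu_{\rm W})$ there is a constant $c$ such that*
$$\Lambda\,\boldsymbol\mu_\sigma\big((f-c)^2\big)\le\mathbb V_{\boldsymbol\mu_\sigma}[f]\qquad\text{for all }\sigma\in S_K.\tag{2}$$

*Proof.* Let $m_\sigma$ and $s_\sigma$ be the mean and standard deviation of $f$ under $\boldsymbol\mu_\sigma$, and let $\kappa=\sqrt{1/\Lambda-1}$. Since $\boldsymbol\mu_\sigma((f-c)^2)=s_\sigma^2+(c-m_\sigma)^2$, condition (2) says that $c$ lies in every interval
$$I_\sigma=[m_\sigma-\kappa s_\sigma,\ m_\sigma+\kappa s_\sigma].$$

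Given $\sigma,\rho\in S_K$, let $\boldsymbol\eta$ be the probability measure with density $\min\{\boldsymbol\pi_\sigma,\boldsymbol\pi_\rho\}/\Lambda_{\sigma,\rho}$. The function $h=\mathrm d\boldsymbol\eta/\mathrm d\boldsymbol\mu_\sigma$ takes values in $[0,1/\Lambda]$ and has $\boldsymbol\mu_\sigma$-mean one, so its variance is at most $\kappa^2$. By Cauchy–Schwarz,
$$|\boldsymbol\eta(f)-m_\sigma|=\big|\langle h-1,\ f-m_\sigma\rangle_{\boldsymbol\mu_\sigma}\big|\le\kappa s_\sigma.\tag{3}$$
Thus $\boldsymbol\eta(f)\in I_\sigma$, and by symmetry $\boldsymbol\eta(f)\in I_\rho$. Any two of the intervals therefore meet, so no left endpoint exceeds any right endpoint. Take $c$ to be the largest left endpoint. ∎

**Theorem 2 (Ergodicity of WGPT).** *Under Assumption 1, $\mathbf P^{\rm(W)}$ has an $L_2(\boldsymbol\mu_{\rm W})$-spectral gap of at least $\gamma:=\Lambda(1-\beta)$. It is $L_r(\boldsymbol\mu_{\rm W})$-geometrically ergodic for all $1<r<\infty$.*

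*Proof.* Let $f\in L_2^0(\boldsymbol\mu_{\rm W})$, and let $c$, $m_\sigma$, $s_\sigma$ be as above. Write $f=m_\sigma+(f-m_\sigma)$. Proposition 4 and then (2) give
$$\big|\langle f,\mathbf P_\sigma f\rangle_{\boldsymbol\mu_\sigma}\big|\le m_\sigma^2+\beta s_\sigma^2=\boldsymbol\mu_\sigma(f^2)-(1-\beta)s_\sigma^2\le\boldsymbol\mu_\sigma\big(f^2-\gamma(f-c)^2\big).$$
The last integrand does not depend on $\sigma$. Averaging by (1) and using $\boldsymbol\mu_{\rm W}(f)=0$, we obtain
$$\big|\langle f,\mathbf P^{\rm(W)}f\rangle_{\boldsymbol\mu_{\rm W}}\big|\le\boldsymbol\mu_{\rm W}\big(f^2-\gamma(f-c)^2\big)=(1-\gamma)\,\boldsymbol\mu_{\rm W}(f^2)-\gamma c^2.$$
By Proposition 2, $\mathbf P^{\rm(W)}$ is self-adjoint, so $\|\mathbf P^{\rm(W)}\|_0$ is the supremum of the left side over unit vectors $f$. Hence $\|\mathbf P^{\rm(W)}\|_0\le1-\gamma$. Proposition 3 gives the second claim. ∎

#### 4.2.1 Discussion and comparison with earlier proofs

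*The original proof.* Averaging (2) yields
$$\frac1{|S_K|}\sum_{\sigma\in S_K}\mathbb V_{\boldsymbol\mu_\sigma}[f]\ \ge\ \Lambda\,\mathbb V_{\boldsymbol\mu_{\rm W}}[f].\tag{4}$$
Proposition 7 of [7] is this inequality with the smaller constant $\Lambda/(2-\Lambda)$. Its proof, following [8], splits each pair of densities into a common part and two remainders. It then expands a matrix of double integrals and controls the term between the remainders through a third variable. Proposition 5 replaces all of this with (3).

The bound obtained in [7] is $\|\mathbf P^{\rm(W)}\|_0^2\le1-(1-\beta^2)\Lambda/(2-\Lambda)$. Theorem 2 implies it, since convexity gives
$$(1-\gamma)^2=(1-\Lambda+\Lambda\beta)^2\le1-(1-\beta^2)\Lambda .$$
Theorem 1 is deduced from Proposition 4 exactly as in [7]. There, however, the product bound is proved by expanding in a tensor basis and tracking the coefficients.

*Other available routes.* The constant $\gamma$ can also be assembled from the literature, in three steps:

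1. Compare WGPT with the ideal data augmentation chain, by a theorem of Andrieu, Lee and Vihola [1]; see also [12, 14].
2. Identify the norm of the ideal chain with a squared maximal correlation, and hence with a $\chi^2$-contraction coefficient.
3. Bound that coefficient by the Dobrushin coefficient $1-\Lambda$; see [3] and [11, Section 2.1].

So (4) is not new. Another route passes to an auxiliary chain on the mixture labels and bounds its transitions by Hellinger affinities [13, Corollary 14 and Proposition 17]. Our proof needs no auxiliary chain, no duality between labels and states, and no contraction theorem, because (2) holds for each component separately.

*Ingredients.* Identity (1) is the decomposition of quadratic forms used in [1]. Proposition 4 is a form of the tensorization of maximal correlation [17], proved here by the first step of the Hoeffding decomposition. Inequality (3) is the Hammersley–Chapman–Robbins argument [2]. The fact that two intervals meet, $|m_\sigma-m_\rho|\le\kappa(s_\sigma+s_\rho)$, is a rearrangement of Nishiyama's lower bound on total variation [9, Theorem 1]. The passage from pairs to all intervals is Helly's theorem on the line. We are not aware of an earlier use of these facts to produce the common center (2).

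## 5 Examples

### 5.1 The WGPT bound is optimal

Fix $\beta\in[0,1)$, $d\in(0,1)$ and $0<\varepsilon<1-d$. Let $K=2$ and $T_2=\infty$, and let $S_K$ contain both permutations. Choose a prior on $\{0,1\}\subset\mathbb R$ and a potential so that $\mu_1(\{1\})=\varepsilon$ and $\mu_2(\{1\})=d+\varepsilon$. The operators $P_kf=\beta f+(1-\beta)\mu_k(f)$ are reversible, with $\|P_k\|_0=\beta$. The two measures $\boldsymbol\mu_\sigma$ agree on the diagonal and differ by $d$ at each of the other two points, so $\Lambda=1-d$.

For $f=\theta_2-\theta_1$ we have $m_\sigma=\pm d$, $\boldsymbol\mu_{\rm W}(f)=0$ and $\mathbf P_\sigma f=\beta f+(1-\beta)m_\sigma$. By (1),
$$\frac{\langle f,\mathbf P^{\rm(W)}f\rangle_{\boldsymbol\mu_{\rm W}}}{\boldsymbol\mu_{\rm W}(f^2)}=\beta+\frac{(1-\beta)\,d^2}{d+2\varepsilon(1-d-\varepsilon)}\ \longrightarrow\ 1-\Lambda(1-\beta)\qquad(\varepsilon\to0).$$
Thus no lower bound on the gap in terms of $\beta$ and $\Lambda$ alone can improve on Theorem 2.

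### 5.2 Geometric ergodicity can fail for $r=1$ and $r=\infty$

Let $\Theta=\mathbb R$, $\mu_{\rm pr}=\mathcal N(0,1)$ and $\Phi$ constant, with any temperatures and any $S_K$. Then $\boldsymbol\mu=\boldsymbol\mu_{\rm W}=\boldsymbol\mu_{\rm pr}$ and $\Lambda=1$. Fix $a\in(0,1)$ and use the preconditioned Crank–Nicolson kernel $p_k(\theta,\cdot)=\mathcal N(a\theta,1-a^2)$ for every $k$. It is reversible, irreducible and aperiodic. The Hermite polynomials form an orthogonal basis of eigenfunctions with eigenvalues $1,a,a^2,\dots$, so Assumption 1 holds with $\beta=a$.

Here $\mathbf P^{\rm(W)}=\mathbf P$, and $\mathbf Q$ applies a random permutation that is independent of the state. Start either algorithm with independent coordinates of law $\nu$. Its law $\boldsymbol\nu_n$ at time $n$ then has independent coordinates, each distributed as
$$a^nX+\sqrt{1-a^{2n}}\;\xi,\qquad X\sim\nu,\quad \xi\sim\mathcal N(0,1)\ \text{ independent}.$$

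*The case $r=\infty$.* Let $\nu$ have the bounded $\mu_{\rm pr}$-density $2\cdot\mathbf 1_{(0,\infty)}$, and let $\Psi$ be the standard normal distribution function. For $n\ge1$,
$$\frac{\mathrm d\boldsymbol\nu_n}{\mathrm d\boldsymbol\mu}(\boldsymbol\theta)=\prod_{k=1}^K2\,\Psi\!\left(\frac{a^n\theta_k}{\sqrt{1-a^{2n}}}\right).$$
This function is continuous with infimum zero, so $\|\boldsymbol\nu_n-\boldsymbol\mu\|_{L_\infty(\boldsymbol\mu)}\ge1$ for all $n\geq 1$.

*The case $r=1$.* Define $\nu$ by $\nu((t,\infty))=1/\log t$ for $t\ge e$. It has a Lebesgue density, so $\nu\ll\mu_{\rm pr}$. Considering the event $\{X>na^{-n},\ \xi\ge0\}$, we find for $n\ge3$ that
$$\|\boldsymbol\nu_n-\boldsymbol\mu\|_{L_1(\boldsymbol\mu)}\ \ge\ \boldsymbol\nu_n(\theta_1>n)-\boldsymbol\mu(\theta_1>n)\ \ge\ \frac1{2\log(na^{-n})}-e^{-n^2/2}.$$
The right side is of order $1/n$, so the convergence is not geometric.

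Both endpoints must therefore be removed from Theorems 1 and 2 of [7]. They enter through Proposition 5 of that paper, which states the conclusion of our Proposition 3 on the closed interval. Geometric convergence in total variation still holds whenever the initial density lies in $L_r$ for some $r>1$, since the $L_r$-norm dominates the $L_1$-norm.

## 6 Conclusions and future work

The spectral gaps of both GPT algorithms follow from an orthogonal splitting for product chains and a common center for overlapping measures. The argument recovers the ergodicity theorems of [7] throughout their range of validity, with the optimal dependence on $\beta$ and $\Lambda$ for WGPT. Like the original bounds, ours depend on the slowest individual chain, so they do not explain the acceleration observed in practice. Doing so would require information on the modes of the posterior, as in [18].

## References

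1. Andrieu, C., Lee, A., Vihola, M.: Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. Bernoulli 24(2), 842–872 (2018)
2. Chapman, D.G., Robbins, H.: Minimum variance estimation without regularity assumptions. Ann. Math. Statist. 22, 581–586 (1951)
3. Cohen, J.E., Iwasa, Y., Rautu, G., Ruskai, M.B., Seneta, E., Zbaganu, G.: Relative entropy under mappings by stochastic matrices. Linear Algebra Appl. 179, 211–235 (1993)
4. Dupuis, P., Liu, Y., Plattner, N., Doll, J.D.: On the infinite swapping limit for parallel tempering. Multiscale Model. Simul. 10(3), 986–1022 (2012)
5. Earl, D.J., Deem, M.W.: Parallel tempering: theory, applications, and new perspectives. Phys. Chem. Chem. Phys. 7, 3910–3916 (2005)
6. Folland, G.B.: Real Analysis, 2nd edn. Wiley (1999)
7. Latz, J., Madrigal-Cianci, J.P., Nobile, F., Tempone, R.: Generalized parallel tempering on Bayesian inverse problems. Stat. Comput. 31, 67 (2021). arXiv:2003.03341
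8. Madras, N., Randall, D.: Markov chain decomposition for convergence rate analysis. Ann. Appl. Probab. 12(2), 581–606 (2002)
9. Nishiyama, T.: Lower bounds for the total variation distance given means and variances of distributions. arXiv:2212.05820 (2022)
10. Plattner, N., Doll, J.D., Dupuis, P., Wang, H., Liu, Y., Gubernatis, J.E.: An infinite swapping approach to the rare-event sampling problem. J. Chem. Phys. 135, 134111 (2011)
11. Polyanskiy, Y., Wu, Y.: Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025 (2015)
12. Qin, Q.: On spectral gap decomposition for Markov chains. arXiv:2504.01247 (2025)
13. Qin, Q.: Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513 (2026)
14. Qin, Q., Ju, N., Wang, G.: Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782 (2023)
15. Rudolf, D.: Explicit error bounds for Markov chain Monte Carlo. Dissertationes Math. 485 (2012)
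16. Rudzis, P.: Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551 (2026)
17. Witsenhausen, H.S.: On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28, 100–113 (1975)
18. Woodard, D.B., Schmidler, S.C., Huber, M.: Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. Ann. Appl. Probab. 19(2), 617–640 (2009)
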